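\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\He}{\mathsf H}
\newcommand{\T}{\mathsf T}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\rank}{rank}

\title{A short proof of global convergence of Newton's method to the first eigenvalue of a left and right definite multiparameter problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eisenmann's Newton method computes the eigenvalue with a prescribed multiindex of a Hermitian multiparameter eigenvalue problem. He showed that it converges globally and linearly if the problem is left and right definite and the multiindex is $(1,\ldots,1)$. We give a short proof of this theorem that uses only Cramer's rule, Rayleigh's principle, and compactness. It also yields an explicit contraction factor and the existence and uniqueness of the eigenvalue. For arbitrary multiindices of right definite or locally definite problems, we derive local quadratic convergence directly from Weyl's inequality. Neither argument differentiates an eigenvalue or requires it to be simple.
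\end{abstract}

\section{Introduction}

Given Hermitian matrices $A_{k\ell}\in\C^{n_k\times n_k}$, we consider the \emph{multiparameter eigenvalue problem} (MEP)
\begin{equation}\label{eq:MEP}
    B_k(\lambda)u_k=0,\qquad B_k(\lambda)=A_{k0}+\lambda_1A_{k1}+\ldots+\lambda_mA_{km},\qquad k=1,\ldots,m.
\end{equation}
The unknowns are the eigenvalue $\lambda=(\lambda_1,\ldots,\lambda_m)$ and the unit vectors $u_k\in\C^{n_k}$. A real eigenvalue has the \emph{multiindex} $\mathbf i=(i_1,\ldots,i_m)$ if it is a zero of the map $F_{\mathbf i}\colon\R^m\to\R^m$ whose $k$-th component is the $i_k$-th largest eigenvalue of $B_k(\lambda)$, counted with multiplicity. For right definite problems, as defined in Section~\ref{sec:definite}, each multiindex belongs to exactly one eigenvalue $\lambda^{\mathbf i}$~\cite[Theorem~1.4.1]{Volkmer}. We call $\lambda^{\mathbf 1}$, where $\mathbf 1=(1,\ldots,1)$, the first eigenvalue. The theory of MEPs and their origin in separation of variables are treated in~\cite{Atkinson,Volkmer}.

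Numerical methods for~\eqref{eq:MEP} include continuation~\cite{Plestenjak}, subspace methods~\cite{HP}, and contour integration~\cite{GT}. For $m=2$, Eisenmann and Nakatsukasa~\cite{EN} select eigenvalues by their multiindex with an alternating method. For general $m$, Eisenmann~\cite{Eisenmann}, extending his thesis~\cite[Chapter~3]{Thesis}, applies Newton's method to $F_{\mathbf i}$. His main theorem~\cite[Theorem~4.7]{Eisenmann} states that, for a left and right definite MEP and $\mathbf i=\mathbf 1$, the iterates converge to $\lambda^{\mathbf 1}$ from every initial guess, and its proof gives a linear rate. He also obtains local quadratic convergence for every multiindex of a right definite MEP.

The map $F_{\mathbf i}$ need not be differentiable, and the proofs in~\cite{Eisenmann} rely on nonsmooth analysis. The generalized Jacobian of $F_{\mathbf i}$ is enclosed in a convex hull of matrices by means of analytic perturbation theory and a decomposition of $\R^m$ according to multiplicities~\cite[Lemma~4.1 and Proposition~4.2]{Eisenmann}. An induction shows that the matrices in this hull have uniformly bounded inverses~\cite[Proposition~4.3]{Eisenmann}. These facts bound the error by the residual. The global theorem combines that bound with a positivity property, extended to the hull in the same way, and with a minimum property of $\lambda^{\mathbf 1}$~\cite[Proposition~4.5]{Eisenmann}, whose existence is taken from~\cite{Volkmer}. The local result uses in addition the strong semismoothness of eigenvalues~\cite{SunSun} and the convergence theory of semismooth Newton methods. We are not aware of a simpler proof of either result in the literature.

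In this note we prove both results without these tools. From~\cite{Eisenmann} we keep the linear functional that measures progress, the positive weights that express its decrease, and the estimate behind the minimum property. All of them are derived again below. The simplification comes from comparing the current eigenvectors directly with a minimizer of the functional. Rayleigh's principle then gives the contraction in the single line~\eqref{eq:chain}. This line replaces the generalized Jacobian, the error bound, and both convex hull arguments, and it also proves that the minimizer is the first eigenvalue.

Such a comparison is familiar in optimization. For $m=1$ the iteration is Dinkelbach's method for fractional programs~\cite{Dinkelbach}, and~\eqref{eq:chain} reduces to its classical error estimate; see~\cite{Schaible}. For general $m$ the iteration has the form of policy iteration, whose relation to Newton's method is well known~\cite{PB,BMZ}. There one usually assumes that the matrices of the linear systems have nonnegative inverses, whereas here only one linear combination of the rows of the inverse is known to be positive. Our local argument rests on the second order accuracy of Rayleigh quotients, which also underlies the analysis of Newton methods for inverse eigenvalue problems~\cite{FNO,SunSun}.

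Section~\ref{sec:definite} contains the definitions. In Section~\ref{sec:Newton} we state the method and prove its local convergence for right definite problems. The global theorem is proved in Section~\ref{sec:extreme}, independently of the local result. Section~\ref{sec:hom} carries the local result over to locally definite problems.

\section{Definiteness and the tensor Rayleigh quotient}\label{sec:definite}

We write $\|\cdot\|$ for the Euclidean and the spectral norm, and we read inequalities between vectors entrywise. Two textbook facts on Hermitian matrices $B$ and $E$ are needed; see~\cite[Sections~4.2 and~4.3]{HJ}. By \emph{Rayleigh's principle}, the largest eigenvalue of $B$ is the maximum of $x^\He Bx$ over all unit vectors $x$. By \emph{Weyl's inequality}, the $i$-th largest eigenvalues of $B$ and $B+E$ differ by at most $\|E\|$.

Let $\cU$ be the compact set of tuples $u=(u_1,\ldots,u_m)$ of unit vectors $u_k\in\C^{n_k}$. For $u\in\cU$ and $\lambda\in\R^m$ we put
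\[
    r(u,\lambda)=\bigl(u_k^\He B_k(\lambda)u_k\bigr)_{k=1}^m\in\R^m
    \qquad\text{and}\qquad
    J(u)=\bigl(u_k^\He A_{k\ell}u_k\bigr)_{k,\ell=1}^m\in\R^{m\times m}.
\]
The map $\lambda\mapsto r(u,\lambda)$ is affine with linear part $J(u)$.

\begin{definition}[{\cite[Section~2]{Eisenmann}}]
    The MEP~\eqref{eq:MEP} is \emph{right definite} if $\det J(u)>0$ for all $u\in\cU$. It is \emph{left definite} with respect to $\mu\in\R^m$ if every $A_{k0}$ is negative definite and $\det J^{[k]}(u)>0$ for all $u\in\cU$ and all $k$. Here $J^{[k]}(u)$ is the matrix $J(u)$ with its $k$-th row replaced by $\mu^\T$.
\end{definition}

For a right definite MEP, the map $r(u,\cdot)$ has a unique zero $\rho(u)$, known as the \emph{tensor Rayleigh quotient}~\cite{Plestenjak,HP}. It depends continuously on $u$, and
\begin{equation}\label{eq:affine}
    \lambda-\rho(u)=J(u)^{-1}r(u,\lambda)\qquad\text{for all $u\in\cU$ and $\lambda\in\R^m$.}
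\end{equation}
By compactness, $\gamma=\max_{u\in\cU}\|J(u)^{-1}\|$ is finite.

\section{The Newton method}\label{sec:Newton}

Algorithm~\ref{alg:Newton} is the method~\cite[Algorithm~4.1]{Eisenmann} in our notation. By a \emph{run} we mean any sequence it can produce. Thus the initial guess is arbitrary, and so is each choice of an eigenvector within its eigenspace.

\begin{algorithm}[ht]
\caption{Eisenmann's Newton method}\label{alg:Newton}
\begin{algorithmic}
\Require a right definite MEP~\eqref{eq:MEP}, a multiindex $\mathbf i$, and $u^{(0)}\in\cU$
\For{$j=1,2,\ldots$}
    \State $\lambda^{(j)}\gets\rho(u^{(j-1)})$
    \For{$k=1,\ldots,m$}
        \State $u_k^{(j)}\gets$ a unit eigenvector of $B_k(\lambda^{(j)})$ for its $i_k$-th largest eigenvalue
    \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Since $r(u^{(j)},\lambda^{(j)})=F_{\mathbf i}(\lambda^{(j)})$, identity~\eqref{eq:affine} puts a step into the Newton form
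\[
    \lambda^{(j+1)}=\lambda^{(j)}-J(u^{(j)})^{-1}F_{\mathbf i}(\lambda^{(j)}).
\]
We never need to know whether $J(u^{(j)})$ is a derivative of $F_{\mathbf i}$. For local convergence, the following estimate suffices. In it, $B^\dagger$ denotes the Moore--Penrose inverse.

\begin{lemma}\label{lem:second}
    Let $B$ and $E$ be Hermitian, and let the $i$-th largest eigenvalue of $B$ be zero. If $x$ is a unit eigenvector of $B+E$ for its $i$-th largest eigenvalue, then $|x^\He Bx|\le4\|B^\dagger\|\,\|E\|^2$.
\end{lemma}
\begin{proof}
    Let $(B+E)x=\varepsilon x$. Weyl's inequality gives $|\varepsilon|\le\|E\|$, so $\|Bx\|=\|\varepsilon x-Ex\|\le2\|E\|$. The claim follows from $x^\He Bx=(Bx)^\He B^\dagger(Bx)$.
\end{proof}

\begin{proposition}\label{prop:local}
    Let the MEP~\eqref{eq:MEP} be right definite and let $\lambda^*$ be an eigenvalue of multiindex~$\mathbf i$. Put $L_k^2=\sum_{\ell=0}^m\|A_{k\ell}\|^2$ and $C=4\sum_{k=1}^mL_k^2\|B_k(\lambda^*)^\dagger\|$. Then every run with multiindex $\mathbf i$ satisfies
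    \[
        \|\lambda^{(j+1)}-\lambda^*\|\le\gamma C\,\|\lambda^{(j)}-\lambda^*\|^2\qquad\text{for all $j\ge1$.}
    \]
    In particular, it converges quadratically to $\lambda^*$ if $\gamma C\|\lambda^{(j)}-\lambda^*\|<1$ for some $j$.
\end{proposition}
\begin{proof}
    Apply Lemma~\ref{lem:second} with $B=B_k(\lambda^*)$, $B+E=B_k(\lambda^{(j)})$, and $x=u_k^{(j)}$. Here $\|E\|\le L_k\|\lambda^{(j)}-\lambda^*\|$, so summing over $k$ gives
    \begin{equation}\label{eq:residual}
        \|r(u^{(j)},\lambda^*)\|\le C\,\|\lambda^{(j)}-\lambda^*\|^2 .
    \end{equation}
    By~\eqref{eq:affine}, we have $\lambda^*-\lambda^{(j+1)}=J(u^{(j)})^{-1}r(u^{(j)},\lambda^*)$, which proves the estimate.
\end{proof}

\subsection{Global convergence for extreme eigenvalues}\label{sec:extreme}

Now let the MEP be right definite and left definite with respect to $\mu$, and define $y(u)\in\R^m$ by $y(u)^\T=\mu^\T J(u)^{-1}$. Multiplying~\eqref{eq:affine} by $\mu^\T$ gives
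\begin{equation}\label{eq:key}
    \mu^\T\bigl(\lambda-\rho(u)\bigr)=y(u)^\T r(u,\lambda)\qquad\text{for all $u\in\cU$ and $\lambda\in\R^m$.}
\end{equation}
By Cramer's rule, $y_k(u)=\det J^{[k]}(u)/\det J(u)>0$. Hence, by compactness,
\[
    \alpha=\min_k\,\min_{u\in\cU}y_k(u)>0
    \qquad\text{and}\qquad
    \theta=\min_k\,\min_{u,v\in\cU}\frac{y_k(u)}{y_k(v)}\in(0,1].
\]
We can now prove the main theorem.

\begin{theorem}\label{thm:global}
    Let the MEP~\eqref{eq:MEP} be right definite and left definite with respect to $\mu$. Then it has exactly one eigenvalue $\lambda^{\mathbf 1}$ of multiindex $\mathbf 1$, and $\lambda^{(j)}\to\lambda^{\mathbf 1}$ for every run of Algorithm~\ref{alg:Newton} with $\mathbf i=\mathbf 1$. More precisely, the numbers $e_j=\mu^\T(\lambda^{(j)}-\lambda^{\mathbf 1})$ satisfy
    \begin{equation}\label{eq:rate}
        0\le e_{j+1}\le(1-\theta)\,e_j
        \qquad\text{and}\qquad
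        \|\lambda^{(j)}-\lambda^{\mathbf 1}\|\le\frac{\gamma}{\alpha}\,e_j
        \qquad\text{for all $j\ge1$.}
    \end{equation}
\end{theorem}
\begin{proof}
    Let $u^*$ minimize $\mu^\T\rho(u)$ on $\cU$. We define $\lambda^{\mathbf 1}=\rho(u^*)$, so that $e_j\ge0$, and justify the notation below. Write $f_j=F_{\mathbf 1}(\lambda^{(j)})=r(u^{(j)},\lambda^{(j)})$. By Rayleigh's principle, $r(u,\lambda^{(j)})\le f_j$ for every $u\in\cU$. Taking $u=u^{(j-1)}$ shows that $f_j\ge0$. Taking $u=u^*$ and using~\eqref{eq:key} at both ends, we obtain
    \begin{equation}\label{eq:chain}
        \theta e_j
        =\theta\,y(u^*)^\T r(u^*,\lambda^{(j)})
        \le\theta\,y(u^*)^\T f_j
        \le y(u^{(j)})^\T f_j
        =e_j-e_{j+1}.
    \end{equation}
    This is the first estimate in~\eqref{eq:rate}.

    For a run started at $u^*$ we have $\lambda^{(1)}=\lambda^{\mathbf 1}$, and the last equality in~\eqref{eq:chain} reads $y(u^{(1)})^\T f_1=-e_2\le0$. Since $y(u^{(1)})>0$ and $f_1\ge0$, this forces $f_1=0$. So $\lambda^{\mathbf 1}$ is an eigenvalue of multiindex $\mathbf 1$.

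    In particular, $r(u,\lambda^{\mathbf 1})\le0$ for all $u\in\cU$. For an arbitrary run and $u=u^{(j-1)}$, the identities~\eqref{eq:key} and~\eqref{eq:affine} therefore give
    \[
        e_j=-y(u)^\T r(u,\lambda^{\mathbf 1})\ge\alpha\,\|r(u,\lambda^{\mathbf 1})\|\ge\frac{\alpha}{\gamma}\,\|\lambda^{(j)}-\lambda^{\mathbf 1}\|.
    \]
    This completes~\eqref{eq:rate} and shows that $\lambda^{(j)}\to\lambda^{\mathbf 1}$. Finally, any eigenvalue of multiindex $\mathbf 1$ forms a constant run together with its vectors $u_1,\ldots,u_m$, and hence equals $\lambda^{\mathbf 1}$.
\end{proof}

By Proposition~\ref{prop:local}, the convergence in Theorem~\ref{thm:global} is eventually quadratic. The factor $1-\theta$ does not involve the matrices $A_{k0}$, and as a bound for a single step it is attained. To see this, take $m=1$, $\mu=1$, $0<t<1$, and
\[
    B_1(\lambda)=\diag\bigl(t(\lambda-1),\ \lambda-2+t,\ \lambda-2\bigr).
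\]
Then $\theta=t$ and $\lambda^{\mathbf 1}=1$. Starting from the third coordinate vector gives $\lambda^{(1)}=2$. As $B_1(2)=\diag(t,t,0)$, we may continue with the second coordinate vector. Then $\lambda^{(2)}=2-t$, that is, $e_2=(1-\theta)e_1$.

The proof of Theorem~\ref{thm:global} uses only that $J(u)$ is invertible and $y(u)>0$ on $\cU$. The matrices $A_{k0}$ may thus be arbitrary Hermitian matrices. Moreover, multiplying the $k$-th equation by $-1$ changes the sign of $y_k$ and reverses the order of the eigenvalues of $B_k(\lambda)$, while $\rho$ stays the same. So if the MEP is right definite and, for some $\mu$, each $y_k$ is either positive or negative throughout $\cU$, then the method converges globally and linearly for the multiindex with $i_k=1$ where $y_k>0$ and $i_k=n_k$ where $y_k<0$. For a left and right definite MEP, passing to $-\mu$ covers the multiindex $(n_1,\ldots,n_m)$.

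Right definiteness alone is not sufficient. The following example is adapted from the cycles that Ben Gharbia and Gilbert~\cite{BG} found for linear complementarity problems. Let $m=3$, read $\lambda_4$ as $\lambda_1$, and let
\[
    B_k(\lambda)=\diag(\lambda_k,\ \lambda_k+2\lambda_{k+1}-1),\qquad k=1,2,3.
\]
If $t_k$ is the squared modulus of the second entry of $u_k$, then $\det J(u)=1+8t_1t_2t_3>0$. The initial guess $u_1=(0,1)$, $u_2=u_3=(1,0)$ gives $\lambda^{(1)}=(1,0,0)$. At this point the three matrices are $\diag(1,0)$, $\diag(0,-1)$, and $\diag(0,1)$, so for $\mathbf i=\mathbf 1$ the next iterate is $(0,0,1)$. By cyclic symmetry it is followed by $(0,1,0)$ and then by $(1,0,0)$ again.

\subsection{Handling locally definite problems}\label{sec:hom}

In~\cite[Algorithm~4.2]{Eisenmann} the method is adapted to the homogeneous MEP
\begin{equation}\label{eq:hom}
    \tilde B_k(\lambda)u_k=0,\qquad \tilde B_k(\lambda)=\sum_{\ell=0}^m\lambda_\ell A_{k\ell},\qquad k=1,\ldots,m,
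\end{equation}
where $\lambda$ is a unit vector in $\R^{m+1}$. We show that Lemma~\ref{lem:second} covers this version too. Let $W(u)\in\R^{m\times(m+1)}$ have the entries $u_k^\He A_{k\ell}u_k$ for $k=1,\ldots,m$ and $\ell=0,\ldots,m$. The problem is \emph{locally definite} if $\rank W(u)=m$ for all $u\in\cU$. In that case there is exactly one unit vector $\tilde\rho(u)$ with
\[
    W(u)\tilde\rho(u)=0\qquad\text{and}\qquad\det\begin{pmatrix}\tilde\rho(u)^\T\\ W(u)\end{pmatrix}>0 .
\]
It is the normalized vector of cofactors of the first row, and so it is continuous in $u$.

Fix a sign $\sigma\in\{1,-1\}$. The homogeneous method is Algorithm~\ref{alg:Newton} with $\sigma\tilde\rho$ and $\tilde B_k$ in place of $\rho$ and $B_k$. Multiindices are defined as before, and an eigenvalue of multiindex $\mathbf i$ has the \emph{signed index} $(\mathbf i,\sigma)$ if it lies in $\sigma\tilde\rho(\cU)$. The only new point is that the two signs stay apart. This is known~\cite[Lemma~1.2.1]{Volkmer}, and we include a proof by the usual path argument for the Toeplitz--Hausdorff theorem.

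\begin{lemma}\label{lem:sign}
    If the MEP~\eqref{eq:hom} is locally definite, then $d=\min_{u,v\in\cU}\|\tilde\rho(u)+\tilde\rho(v)\|$ is positive.
\end{lemma}
\begin{proof}
    Suppose that $\tilde\rho(u)=\lambda=-\tilde\rho(v)$. Multiplying $v_k$ by a number of modulus one does not change $W(v)$. We may therefore assume that $\operatorname{Re}u_k^\He\tilde B_k(\lambda)v_k=0$ and, after a change of sign if necessary, that $v_k\ne-u_k$. For $t\in[0,1]$ the vector $x=(1-t)u_k+tv_k$ is then nonzero and satisfies $x^\He\tilde B_k(\lambda)x=0$. Normalizing these vectors gives a path $u(t)$ from $u$ to $v$ in $\cU$ with $W(u(t))\lambda=0$. The continuous function $\tilde\rho(u(t))$ takes values in $\{\lambda,-\lambda\}$ and is thus constant, a contradiction.
\end{proof}

\begin{proposition}
    Let the MEP~\eqref{eq:hom} be locally definite and let $\lambda^*$ be an eigenvalue of signed index $(\mathbf i,\sigma)$. Then there is a constant $K$ such that every run of the homogeneous method for $(\mathbf i,\sigma)$ satisfies
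    \[
        \|\lambda^{(j+1)}-\lambda^*\|\le K\,\|\lambda^{(j)}-\lambda^*\|^2\qquad\text{for all $j\ge1$.}
    \]
\end{proposition}
\begin{proof}
    Let $s>0$ be the minimum over $\cU$ of the $m$-th singular value of $W(u)$, and let $\varphi\in[0,\pi]$ be the angle between $\lambda^{(j+1)}$ and $\lambda^*$. The kernel of $W(u^{(j)})$ is spanned by $\lambda^{(j+1)}$, so
    \[
        s\sin\varphi\le\|W(u^{(j)})\lambda^*\|\le C\,\|\lambda^{(j)}-\lambda^*\|^2 .
    \]
    The second inequality follows from Lemma~\ref{lem:second} as in~\eqref{eq:residual}, with $\tilde B_k$ replacing $B_k$ in the definition of~$C$. Both $\lambda^{(j+1)}$ and $\lambda^*$ are unit vectors in $\sigma\tilde\rho(\cU)$, so Lemma~\ref{lem:sign} gives
    \[
        2\sin\varphi=\|\lambda^{(j+1)}+\lambda^*\|\,\|\lambda^{(j+1)}-\lambda^*\|\ge d\,\|\lambda^{(j+1)}-\lambda^*\|.
    \]
    Hence we can take $K=2C/(sd)$.
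\end{proof}

\section{Conclusion and outlook}

Both convergence results of~\cite{Eisenmann} follow from the affine identity~\eqref{eq:affine}. Together with Rayleigh's principle, it gives global linear convergence to the first eigenvalue of a left and right definite MEP. Together with Weyl's inequality, it gives local quadratic convergence for every multiindex of a right definite MEP, and the same estimate extends to locally definite problems.

The global argument needs each computed eigenvector to maximize or minimize a quadratic form. It therefore gives no information on multiindices with $1<i_k<n_k$ for some $k$. Global convergence for such multiindices, possibly with a step size control, would require a different argument.

\end{document}
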